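# Causal Reachability for Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of an unknown control-affine system is guaranteed to be reachable if every system consistent with the initial local dynamics and given Lipschitz bounds can be driven to it. The required control signal, however, may depend on the dynamics at states not yet visited. This paper asks which guaranteed states can be reached by a single controller that learns the dynamics only along its own trajectory. We consider initially fully actuated systems of dimension at least two, with inputs in the unit ball, an uncertain input matrix, and a drift that is either uncertain or zero. We identify an explicit radius $r$ beyond which no such controller reaches a prescribed state for all consistent systems, even with unlimited time. For driftless systems, every guaranteed state closer than $r$ can be reached exactly in bounded time, while the optimal time to come within $\varepsilon$ of a guaranteed state farther than $r$ is of order $\ln(1/\varepsilon)$. If the actuators can overcome the initial drift, the same dichotomy holds on an explicit ellipsoid. If the initial drift is zero, we also determine the set of states that one controller can reach at a prescribed time, up to a factor of ten in every dimension.

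## 1 Introduction

Suppose that the pilot of a damaged aircraft is told that a certain airport can be reached, whatever the damage turns out to be. For every possible flight model, some sequence of commands then ends on the runway. The pilot does not know which model is correct, and finds out how the aircraft behaves in a flight condition only by entering it. If the right command early in the flight depends on what will happen near the runway, the assurance may be impossible to act upon.

In mathematical terms, the issue is the order of two quantifiers. Ornik (2019) considered systems $\dot x=f(x)+G(x)u$ for which only $f(0)$, $G(0)$, and Lipschitz bounds $L_f$ and $L_G$ are known. The *guaranteed reachability set (GRS)* consists of the states such that, for every consistent system, some control signal reaches them. We ask for the states such that some controller reaches them for every consistent system. We call such a controller a *pilot*. It has unlimited memory and is told the exact values of $f$ and $G$ at every state it visits.

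Earlier work constructs subsets of the GRS from velocities that are available to all consistent systems, and steers towards states in those subsets. Our question concerns the GRS itself and all possible controllers. To the best of our knowledge, it has not been considered before.

We assume that $n\ge2$, that $G(0)$ is invertible, that $L_G>0$, and that $L_f>0$ unless $f(0)=0$. The answer is governed by the *rank radius* $r$, the smallest distance from the origin at which the matrix $[f(x)\ \ G(x)]$ of a consistent system can lose rank. We prove the following.

1. If $\|y\|>r$, then for every pilot there is a consistent system on which it never reaches $y$. Its distance from $y$ decays at most exponentially in time (Theorem 1).
2. Suppose that the system is known to be driftless and that $y$ is guaranteed to be reachable. If $\|y\|<r$, one pilot reaches $y$ in bounded time. If $\|y\|>r$, the optimal time to come within $\varepsilon$ of $y$ is $\Theta(\ln(1/\varepsilon))$. With drift, the same holds on an explicit ellipsoid, provided that $\|G(0)^{-1}f(0)\|<1$ (Theorem 2).
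3. If $f(0)=0$, the set of states that one pilot can reach at time $T$ equals, up to scaling by a factor of ten, the part of the GRS at time $T$ that lies within distance $r$ (Theorem 3).

For driftless systems, $r$ is the radius of the ball $\mathbb B_{know}$ to which the method of Ornik (2019) is confined. That restriction therefore applies to every method that promises exact arrival, although the GRS can have arbitrarily larger volume.

Section 2 discusses related work and the main ideas, and Section 3 states the problem. Sections 4, 5, and 6 prove the three theorems. Section 7 gives examples, and Section 8 lists what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb B(x;s)$ for the closed ball with center $x$ and radius $s$. The coordinate vectors are $e_1,\dots,e_n$, the pseudoinverse of $A$ is $A^\dagger$, and $s_+=\max\{s,0\}$.

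## 2 Motivation and Overview

The underapproximation of Ornik (2019) was enlarged by Shafa and Ornik (2022, 2023) and carried over to manifolds by Shafa and Ornik (2024). Each of these sets is generated by *guaranteed velocities*, which all consistent systems share. A curve with such velocities can be chosen in advance and followed using the current local dynamics, so the order of quantifiers plays no role. Meng et al. (2024) give a controller that reaches a neighborhood of a state in such a set from state measurements, and name control beyond that set as future work. Shafa et al. (2025) recompute the set as the system moves. These works do not bound what an arbitrary learning controller can achieve.

Limits of that kind are known in other settings. Xie and Guo (2000) determine how much Lipschitz uncertainty feedback can stabilize in a scalar discrete-time system. Papadimitriou and Yannakakis (1991) study travel on a map that is revealed along the way. Huang et al. (2026) use indistinguishable systems to limit the certification of a fixed open-loop plan.

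Our obstruction is geometric. Outside $\mathbb B(0;r)$, a consistent system may confine all motion to the leaves of a foliation. The pilot must choose a leaf before leaving the ball, but learns where that leaf passes the target only on arrival. To change leaves, it must fly back. Each round trip thus evaluates an unknown scalar function at one point, and reaching the target amounts to finding a root of that function. Once this reduction is established, we use the nested-interval argument familiar from the optimality of bisection (Sikorski, 1982).

The positive results use an asymmetry: returning to the origin requires much less knowledge than reaching a target. The pilot can therefore rehearse an approach several times within a single run. Improvement by repetition is the idea of iterative learning control (Arimoto et al., 1984). Iterated open-loop controls are also known to give exponential convergence for driftless systems near a known controllable model (Bennani and Rouchon, 1995; Morin and Samson, 1999). In our setting, the system need not be locally controllable at the target.

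## 3 Problem Statement

We consider the system
$$\dot x=f(x)+G(x)u,\qquad x(0)=0,\tag{1}$$
where $x\in\mathbb R^n$, $G(x)\in\mathbb R^{n\times n}$, and control signals are measurable with values in $\mathcal U=\mathbb B(0;1)$. The vector $a=f(0)$, the matrix $\Sigma=G(0)$, and global Lipschitz bounds $L_f$ and $L_G$ are known. Let $\mathcal D_{con}$ be the set of all pairs $F=(f,G)$ consistent with these data, and let $L=L_f+L_G$. For $F\in\mathcal D_{con}$ and $u\in\mathcal U$,
$$\|f(x)+G(x)u-a-\Sigma u\|\le L\|x\|.\tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge2$, $\Sigma$ is invertible, and $L_G>0$. If $a\neq0$, then $L_f>0$.

The last condition excludes a known nonzero constant drift, along which one could coast arbitrarily far. We call the problem *driftless* if $a=0$ and $L_f=0$. After orthogonal changes of state and input coordinates, we may take $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. Then $\mathbb B_{know}=\mathbb B(0;\sigma_n/L)$.

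The GRS $R^{\mathcal G}(T)$ is the intersection, over $\mathcal D_{con}$, of the reachable sets of (1) at time $T$. We write $R^{\mathcal G}=\bigcup_{T\ge0}R^{\mathcal G}(T)$. Our notion of a controller adapts the nonanticipating strategies of Elliott and Kalton (1972).

**Definition 1.** A *pilot* assigns to each $F\in\mathcal D_{con}$ a control signal $u_F:[0,\infty)\to\mathcal U$, with trajectory $x_F$, subject to one condition. If $\tilde F\in\mathcal D_{con}$ coincides with $F$ on $x_F([0,t])$, then $u_{\tilde F}=u_F$ almost everywhere on $[0,t]$.

In that situation, uniqueness of solutions also gives $x_{\tilde F}=x_F$ on $[0,t]$.

**Remark 1.** Definition 1 grants exact local dynamics at all visited states, idealizing the learning procedure of Ornik et al. (2020). Our negative results therefore also cover controllers that observe only the state. The pilots that we construct are sequences of open-loop and feedback stages whose inputs and stopping rules use only past and present observations. They satisfy Definition 1 by induction over the stages.

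**Problem 1.** Describe the *causal reachability set*
$$R^{\mathcal P}(T)=\{y\mid \text{some pilot satisfies } x_F(T)=y \text{ for all } F\in\mathcal D_{con}\}$$
and, for $\varepsilon\ge0$, the *approach time*
$$\tau(y,\varepsilon)=\inf_{\text{pilots}}\ \sup_{F\in\mathcal D_{con}}\ \inf\{t\ge0\mid\|x_F(t)-y\|\le\varepsilon\}.$$

Here $\inf\emptyset=\infty$. Clearly $R^{\mathcal P}(T)\subseteq R^{\mathcal G}(T)$. Our answers involve the *rank radius*
$$r=\min\{s\ge0\mid |\nu^Ta|\le L_fs \text{ and } \|\Sigma\nu\|\le L_Gs \text{ for some unit vector } \nu\}.\tag{3}$$
The minimum exists by Assumption 1 and compactness. We have $r\ge\sigma_n/L_G$, with equality if $a=0$.

## 4 Missed Approaches

Fix a state $y$ with $\|y\|>r$ and a number $d$ with $0<2d<\|y\|-r$. Define
$$\ell=\|y\|-r-2d,\qquad v=\|a\|+\sigma_1,\qquad q=\min\left\{\frac1{16},\ \frac{L_Gd}{48\sigma_1},\ \frac{L_fd}{48\|a\|}\right\},\tag{4}$$
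where the last entry is omitted if $a=0$. By Assumption 1, $q>0$.

We first construct a family of consistent systems. Let $\nu$ attain the minimum in (3), let $P=I-\nu\nu^T$, and set
$$\chi(x)=\left(1-\|P(x-y)\|^2/d^2\right)_+^2 .$$
Then $0\le\chi\le1$ and $\chi(y)=1$. Differentiation shows that $\nu^T\nabla\chi=0$, that $\|\nabla\chi\|\le2/d$, and that $\nabla\chi$ is $8/d^2$-Lipschitz.

Let $\Psi$ be the set of $4q$-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ that vanish outside $(-d,d)$. They satisfy $|\psi|\le4qd$. For $\psi\in\Psi$, define the *label* $c_\psi(x)$ of a state $x$ as the solution $c$ of
$$\nu^T(x-y)=c+\chi(x)\psi(c).\tag{5}$$
The solution exists and is unique because the right-hand side increases in $c$ with slope at least $3/4$. Finally, let $g_\psi(x)=\psi(c_\psi(x))\nabla\chi(x)$ and
$$F_\psi=(Qa,\,Q\Sigma),\qquad Q(x)=I-\min\{1,\|x\|/r\}\,\nu\nu^T+\nu g_\psi(x)^T.\tag{6}$$

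**Lemma 1.** *Let $\psi\in\Psi$. Then the following hold:*

*(i) $c_\psi$ is $2$-Lipschitz;*

*(ii) if $\|x-y\|\ge2d$, then $c_\psi(x)=\nu^T(x-y)$, $g_\psi(x)=0$, and every velocity of $F_\psi$ at $x$ has norm at most $v$;*

*(iii) $F_\psi\in\mathcal D_{con}$.*

*Proof.* Subtracting (5) at two states $x$ and $\tilde x$ gives
$$(1-4q)\,|c_\psi(x)-c_\psi(\tilde x)|\le(1+8q)\,\|x-\tilde x\|.$$
Since $q\le1/16$, this proves (i).

In (ii), either $\|P(x-y)\|\ge d$ or $|\nu^T(x-y)|\ge d$. In both cases $c=\nu^T(x-y)$ solves (5) and $g_\psi(x)=0$. Hence $\|Q(x)\|\le1$, which gives the bound on velocities.

For (iii), note that $Q(0)=I$. By (i), $g_\psi$ has Lipschitz constant at most $8q\cdot2/d+4qd\cdot8/d^2=48q/d$. On the open set $\{\|x\|>r\}$, only the last term of $Q$ varies, so (4) gives local Lipschitz bounds $L_f$ and $L_G$. On the open set $\{\|x-y\|>2d\}$, only the middle term varies, and the local bounds are $|\nu^Ta|/r\le L_f$ and $\|\Sigma\nu\|/r\le L_G$. These two sets cover $\mathbb R^n$, so the bounds hold globally. ∎

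The next lemma shows that control inputs cannot change the label outside the rank radius.

**Lemma 2.** *Along a trajectory of $F_\psi$, the label is constant on every time interval on which $\|x(t)\|\ge r$.*

*Proof.* On such an interval, $\dot x=(P+\nu g_\psi^T)(a+\Sigma u)$. Since $g_\psi$ is orthogonal to $\nu$, we obtain $\nu^T\dot x=g_\psi^T\dot x$. Write $c(t)=c_\psi(x(t))$, let $c_0$ be its value at the start of the interval, and put
$$E(t)=\nu^T(x(t)-y)-c_0-\chi(x(t))\psi(c_0).$$
Then $E$ starts at zero, and $\dot E=(\psi(c)-\psi(c_0))\nabla\chi^T\dot x$ almost everywhere. By (5), $|E|\ge\frac34|c-c_0|$. Since $\nabla\chi$ and $\dot x$ are bounded, $|\dot E|\le C|E|$ for some constant $C$. Grönwall's inequality gives $E=0$, and hence $c=c_0$. ∎

Now fix a pilot and run it on $F_\psi$. Let $t_1$ be the first time at which the state is in $\mathbb B(y;2d)$. Let $s_k$ be the first time after $t_k$ at which it is in $\mathbb B(0;r)$, and let $t_{k+1}$ be the first time after $s_k$ at which it is in $\mathbb B(y;2d)$. These times may be infinite.

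If $t_k<\infty$, we call the period from $t_k$ to $s_k$ the *$k$-th pass*. By Lemmas 1 and 2, the label throughout that pass equals $c_k=\nu^T(x(t_k)-y)$. The two balls are at distance $\ell$, so Lemma 1(ii) gives
$$t_k\ge(2k-1)\,\ell/v.\tag{7}$$
We next show that the $k$-th pass reveals nothing except $\psi(c_k)$.

**Lemma 3.** *Let $\psi,\tilde\psi\in\Psi$ and $k\ge0$. Suppose that $\tilde\psi(c_j)=\psi(c_j)$ for every $j\le k$ for which the $j$-th pass occurs under $\psi$. Then the pilot's trajectories under $\psi$ and $\tilde\psi$ coincide at all times $t\le t_{k+1}$. In particular, each of the first $k+1$ passes occurs under both functions or under neither, and has the same label under both.*

*Proof.* Let $x$ be a state visited under $\psi$ at a time $t\le t_{k+1}$. If $\|x-y\|\ge2d$, then $g_\psi(x)=g_{\tilde\psi}(x)=0$. Otherwise, $t$ belongs to the $j$-th pass for some $j\le k$. Then $c_j$ solves (5) for both functions, and again $g_\psi(x)=g_{\tilde\psi}(x)$. Thus $F_\psi$ and $F_{\tilde\psi}$ coincide at all these states, and Definition 1 gives the claim. ∎

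The label of $y$ is the root of $c+\psi(c)=0$. It remains to keep this root away from the labels chosen by the pilot.

**Theorem 1.** *Let $\|y\|>r$, and let $d$, $\ell$, $v$, and $q$ be as in (4). For every pilot there exists $F\in\mathcal D_{con}$ such that*
$$\|x_F(t)-y\|\ge\frac d2\,q^{(1+vt/\ell)/2}\qquad\text{for all } t\ge0.$$
*Consequently, $\tau(y,0)=\infty$ and*
$$\liminf_{\varepsilon\to0}\frac{\tau(y,\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{2\ell}{v\ln(1/q)}.$$

*Proof.* Let $d_k=dq^k$. We construct functions $\psi_k\in\Psi$ and nested intervals $J_k=(m_k-d_k,m_k+d_k)$ with two properties:

(a) $\psi_k=-m_k$ on $J_k$;

(b) if $j\le k$ and the $j$-th pass occurs under $\psi_k$, its label $c_j$ is at distance at least $d_j$ from $J_j$.

Start with $\psi_0=0$ and $m_0=0$. Given $\psi_k$, run the pilot on $F_{\psi_k}$. Put $\omega_k=-1$ if pass $k+1$ occurs and $c_{k+1}\ge m_k$, and put $\omega_k=1$ otherwise. With $\Lambda(s)=\min\{1,(2-2|s|)_+\}$, define
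$$m_{k+1}=m_k+2\omega_kd_{k+1},\qquad\psi_{k+1}(c)=\psi_k(c)-2\omega_kd_{k+1}\,\Lambda\!\left(\frac{c-m_k}{d_k}\right).\tag{8}$$

The added term is $4q$-Lipschitz and vanishes outside $J_k$, while $\psi_k$ is constant on $J_k$. Hence $\psi_{k+1}\in\Psi$. Since $3d_{k+1}\le d_k/2$, the interval $J_{k+1}$ lies in the part of $J_k$ where the factor $\Lambda$ equals one. This proves (a).

By (b), none of the first $k$ labels lies in $J_k$. Lemma 3 thus shows that the first $k+1$ labels are the same under $\psi_{k+1}$ as under $\psi_k$. The choice of $\omega_k$ now gives (b) for $k+1$.

The functions $\psi_k$ converge uniformly to some $\psi\in\Psi$. The points $m_k$ converge to a point $m$ in the closure of every $J_k$. By (a), $\psi(m)=-m$, so $c_\psi(y)=m$. Since $\psi=\psi_k$ outside $J_k$, Lemma 3 and (b) show that the passes under $\psi$ satisfy $|c_k-m|\ge d_k$.

Take $F=F_\psi$. If $\|x_F(t)-y\|>2d$, the claimed inequality is immediate. Otherwise, $t$ belongs to some pass $k$, and $k\le(1+vt/\ell)/2$ by (7). Lemma 1(i) then gives
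$$\|x_F(t)-y\|\ge\tfrac12|c_k-m|\ge\tfrac d2\,q^k\ge\tfrac d2\,q^{(1+vt/\ell)/2}.$$
The statements about $\tau$ follow by solving for $t$. ∎

**Remark 2.** Randomization does not make exact arrival possible. Every sign sequence $\omega$ defines limits $\psi^\omega$ and $m^\omega$ through (8), and distinct sequences give distinct roots $m^\omega$. If $c\ne m^\omega$, the value $\psi^\omega(c)$ is determined by finitely many signs. Suppose that a given pilot reaches $y$ under $\psi^\omega$, and consider its first pass with $c_k=m^\omega$. By Lemma 3, the same label occurs for some eventually constant sign sequence. There are only countably many such labels. Hence every pilot reaches $y$ with probability zero when the signs are independent and uniform.

## 5 Repeated Approaches

We now construct pilots that match Theorem 1. In this section we assume that $\alpha=\|\Sigma^{-1}a\|<1$. Define
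$$N(x)=\left(x^T\Sigma^{-1}x/\sigma_n\right)^{1/2},\qquad K_b=\{x\mid N(x)\le b\},\qquad\mathcal E=\{x\mid LN(x)<1-\alpha\}.$$
The open ellipsoid $\mathcal E$ has semi-axes $(1-\alpha)\sqrt{\sigma_i\sigma_n}/L$. We will repeatedly use
$$\|\Sigma^{-1}x\|\le N(x)\le\|x\|/\sigma_n.\tag{9}$$

The first lemma is a variant of the guaranteed velocity estimate of Ornik (2019). It lets a pilot follow segments, or stand still, near the origin.

**Lemma 4.** *Let $F\in\mathcal D_{con}$, $L\|x\|<(1-\alpha)\sigma_n$, and $\|w\|\le(1-\alpha)\sigma_n-L\|x\|$. Then $G(x)$ is invertible, and $u=G(x)^{-1}(w-f(x))$ lies in $\mathcal U$.*

*Proof.* Invertibility follows from $L_G\|x\|<\sigma_n$. From $\Sigma u=w-a-(f(x)-a)-(G(x)-\Sigma)u$ we obtain
$$(\sigma_n-L_G\|x\|)\,\|u\|\le\|w\|+\alpha\sigma_n+L_f\|x\|\le\sigma_n-L_G\|x\|.\qquad∎$$

**Lemma 5.** *Let $0<b<(1-\alpha)/L$, $T_b=b/(1-\alpha-Lb)$, and $F\in\mathcal D_{con}$. Then the following hold:*

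*(i) the feedback $u=-\Sigma^{-1}a-(1-\alpha)x/\|x\|$ brings every state of $K_b$ to the origin within time $T_b$, without leaving $K_b$;*

*(ii) every $y\in K_b$ is reached from the origin at time $T_b$ by some trajectory of $F$ that stays in $K_b$.*

*In particular, $\mathcal E\subseteq R^{\mathcal G}$.*

*Proof.* The feedback takes values in $\mathcal U$ and is smooth away from the origin. By (2) and (9), on $\mathcal E\setminus\{0\}$ we have
$$\sigma_nN\dot N=x^T\Sigma^{-1}\dot x\le-(1-\alpha-LN)\|x\|\le-(1-\alpha-LN)\,\sigma_nN.$$
Thus $\dot N\le-(1-\alpha-Lb)$ on $K_b\setminus\{0\}$, which proves (i).

For (ii), apply the same argument to $(-f,G)$, with $-a$ in place of $a$, starting at $y$. Reversing time and the sign of the input gives a trajectory of $(f,G)$ from $0$ to $y$. Its duration can be extended to $T_b$ by first waiting at the origin. ∎

The feedback in (i) is the same for all systems, whereas the signal in (ii) depends on $F$. The pilot will find a substitute for that signal by trial. Finitely many candidates suffice for a rough one.

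**Lemma 6.** *For all $T,\delta>0$ there is a finite set $\mathcal S$ of control signals on $[0,T]$ with the following property. For every $F\in\mathcal D_{con}$, every trajectory of $F$ from the origin is within $\delta$, uniformly on $[0,T]$, of the trajectory of $F$ generated by some signal in $\mathcal S$.*

*Proof.* By Grönwall's inequality, $x(t)$, $\dot x(t)$, and $G(x(t))$ are bounded on $[0,T]$, uniformly over systems and signals. Let $u$ and $\tilde u$ generate $x$ and $\tilde x$, and put $W(t)=\int_0^t(u-\tilde u)\,ds$. Integration by parts bounds $\|\int_0^tG(x)(u-\tilde u)\,ds\|$ by $C\sup\|W\|$, with a uniform constant $C$. Hence
$$\|x(t)-\tilde x(t)\|\le C\sup\|W\|+L\int_0^t\|x-\tilde x\|\,ds,$$
and so $\sup\|x-\tilde x\|\le Ce^{LT}\sup\|W\|$. The primitives of admissible signals are $1$-Lipschitz and start at zero. By the Arzelà–Ascoli theorem, they form a totally bounded set in the supremum norm. A sufficiently fine finite net in that set provides $\mathcal S$. ∎

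**Proposition 1.** *Suppose that either (a) $y\in K_b$ with $0<b<(1-\alpha)/L$, or (b) the problem is driftless and $y\in R^{\mathcal G}$. Then there are a constant $C$ and a pilot which, for every $F\in\mathcal D_{con}$ and every integer $k\ge0$, comes within $2^{-k}$ of $y$ by time $C(k+1)$. In case (a), one constant serves all $y\in K_b$.*

*Proof.* In case (a), take $T=T_b$, $K=K_b$, and $K'=K_{b'}$ with $b<b'<(1-\alpha)/L$. In case (b), take $T>0$ with $y\in R^{\mathcal G}(T)$, and $K=K'=\mathbb R^n$. In both cases, every consistent system has a trajectory in $K$ that reaches $y$ at time $T$.

Let $M=e^{LT}$. Choose $\delta\in(0,1]$ so small that $2M\delta\le(1-\alpha)\sigma_n/(2L)$ and that the closed $(1+2M^2)\delta$-neighborhood of $K$ lies in the interior of $K'$. For a signal $u$ on $[0,T]$ and a state $z$ with $\|z\|\le2M\delta$, the *trial* $(u,z)$ has three steps.

1. Move from the origin to $z$ along a segment at speed $(1-\alpha)\sigma_n/2$, using Lemma 4.
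2. Apply $u$, aborting if the state meets the boundary of $K'$.
3. Return to the origin. In case (a), use Lemma 5(i) with $b'$. In case (b), apply $-u(T-\cdot)$, which retraces step 2, and then retrace the segment.

The duration of a trial is bounded independently of $F$, $u$, and $z$.

The pilot first performs the trials $(u,0)$ for all $u$ in the set $\mathcal S$ of Lemma 6. In at least one of them, step 2 is completed, stays within $\delta$ of $K$, and ends within $\delta$ of $y$. The pilot selects the first such signal $u$ and uses it in all later trials.

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be the time-$T$ flow of the true system under $u$. It is a bijection, and both $\Phi$ and $\Phi^{-1}$ are $M$-Lipschitz. Step 2 of a trial $(u,z)$ stays within $2M^2\delta$ of step 2 of the trial $(u,0)$. It is therefore never aborted, and the pilot visits $\Phi(z)$.

Starting with $z_0=0$, the pilot finds states $z_k$ such that
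$$\|\Phi(z_k)-y\|\le2^{-k}\delta,\qquad\|z_k\|\le2M\delta(1-2^{-k}).\tag{10}$$
Given $z_k$, the point $\Phi^{-1}(y)$ lies in $\mathbb B(z_k;2^{-k}M\delta)$. Take a maximal subset of this ball with pairwise distances greater than $2^{-k-1}\delta/M$. By comparison of volumes, it has at most $(1+4M^2)^n$ points. All of them have norm at most $2M\delta(1-2^{-k-1})$, and the pilot performs a trial from each.

By maximality, one of these points is within $2^{-k-1}\delta/M$ of $\Phi^{-1}(y)$. Hence the pilot observes a point $z_{k+1}$ that satisfies (10) for $k+1$. The initial search and each later round take bounded time, which proves the claim. In case (a), none of the bounds depends on $y\in K_b$. ∎

Inside the rank radius, a sufficiently accurate approach can be completed exactly.

**Proposition 2.** *If $y\in\mathcal E$ and $\|y\|<r$, then $\tau(y,0)<\infty$.*

*Proof.* Choose $\rho>0$ such that $B=\mathbb B(y;\rho)$ lies in $\mathcal E$ and $r'=\|y\|+\rho<r$. Then $B\subseteq K_b$ for some $b<(1-\alpha)/L$.

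The matrices $[\hat a\ \ \hat G]$ with $\|\hat a-a\|\le L_fr'$ and $\|\hat G-\Sigma\|\le L_Gr'$ form a compact set. All of them have rank $n$, since a unit left null vector would contradict (3). Writing $A(x)=[f(x)\ \ G(x)]$, we thus find $C\ge1$ such that
$$\|A(x)^\dagger\|\le C,\qquad\|f(x)\|+1\le C\qquad\text{for all } x\in B,\ F\in\mathcal D_{con}.$$
Choose $h\in(0,1]$ with $Ch\le\rho$ and $C(1+2CL_f)h\le1/2$.

Using Proposition 1, the pilot reaches a state $p_1$ within $h$ of $y$ and records $f(p_1)$. It returns to the origin by Lemma 5(i). It then uses Proposition 1 again, with the target $y-hf(p_1)\in B$, to reach a state $p_2$ within $h^2$ of that target. The total time is bounded independently of $F$.

Let $w=(y-p_2)/h$. Then $\|w-f(p_1)\|\le h$ and $\|w\|\le C$. Every state $x=p_2+sw$ with $0\le s\le h$ lies in $B$ and within $2Ch$ of $p_1$. Hence $\|w-f(x)\|\le(1+2CL_f)h$, and the vector
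$$(\lambda,\mu)=A(x)^\dagger(w-f(x))\in\mathbb R\times\mathbb R^n$$
has norm at most $1/2$. It satisfies $w=(1+\lambda)f(x)+G(x)\mu$. The input $u=\mu/(1+\lambda)$ is thus admissible, uses only available information, and produces the velocity $w/(1+\lambda)$. It moves the state along the segment from $p_2$ to $y$ in time at most $3h/2$. ∎

Together with Theorem 1, these propositions give the central result of the paper.

**Theorem 2.** *Suppose that either $\alpha<1$ and $y\in\mathcal E$, or the problem is driftless and $y$ is any state in $R^{\mathcal G}$.*

*(i) If $\|y\|<r$, then one pilot reaches $y$ for all consistent systems, within a common finite time.*

*(ii) If $\|y\|>r$, then no pilot reaches $y$ for all consistent systems, and $\tau(y,\varepsilon)=\Theta(\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* In the driftless case $r=\sigma_n/L$, so $\|y\|<r$ implies $y\in\mathcal E$ by (9). Part (i) therefore follows from Proposition 2 in both cases. Part (ii) follows from Theorem 1 and Proposition 1. ∎

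For $a=0$, the ellipsoid $\mathcal E$ contains states beyond the rank radius exactly when $\sigma_1/\sigma_n>(L/L_G)^2$. For driftless problems, case (ii) thus occurs whenever $\sigma_1>\sigma_n$. The states that a pilot can reach exactly then lie in $\mathbb B_{know}$, whose volume is at most $\prod_i\sqrt{\sigma_n/\sigma_i}$ times that of $R^{\mathcal G}$.

## 6 Arrival on Time

The pilots of Section 5 may need many trials. We now show that, when $a=0$, one rehearsal suffices on a fixed fraction of the GRS, and that it fits within the original time horizon.

In both proofs of this section, we replace $x$ by $Lx/\sigma_n$ and $t$ by $Lt$. This change normalizes $\sigma_n=1$ and $L_f+L_G=1$. We first need a necessary condition for membership in the GRS.

**Lemma 7.** *Let $a=0$ and $y\in R^{\mathcal G}(T)$. Then $\|\Sigma^{-1}y\|\le T$ and $L^2N(y)^2\le4(1-e^{-LT})$.*

*Proof.* The first inequality follows from the consistent system $\dot x=\Sigma u$. For the second, we may assume $y_n\le0$, after changing the signs of the last state and input coordinates if necessary. Write $x'=x-x_ne_n$ and
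$$p(x)=\left(\tfrac34\|x'\|^2+x_n^2\right)^{1/2},\qquad w(x)=\min\{1,p(x)\}\,e_n-\tfrac12x'.$$
Since $p$ is a norm and $p(x)^2+\|x'\|^2/4=\|x\|^2$, the map $w$ is $1$-Lipschitz. Hence $f=L_f\|w\|e_n$ and $G=\Sigma-L_Ge_nw^T$ form a consistent system.

Let $V(x)=N(x')^2/4-x_n$. Using $-\|w\|\le w^Tu$, we find that along the trajectories of this system
$$\dot V=(\tfrac12x'-e_n)^Tu-L_f\|w\|+L_Gw^Tu\le(\tfrac12x'-e_n+w)^Tu\le1-\min\{1,p\}.$$
If $0\le V\le1$, then (9) gives
$$p^2\ge\tfrac34N(x')^2+\left(\tfrac14N(x')^2-V\right)^2\ge V^2.$$
Thus $\dot V\le1-V$ whenever $V\le1$, the case $V<0$ being immediate. It follows that $V(x(t))\le1-e^{-t}$. In particular, $N(y')^2/4+|y_n|\le1-e^{-T}$. Since $|y_n|\le1$, we obtain $N(y)^2=N(y')^2+y_n^2\le4(1-e^{-T})$. ∎

Lemma 7 gives $\frac12R^{\mathcal G}\subseteq\mathcal E$. For $a=0$ and any $L_f$, Theorem 2 therefore covers at least the set $R^{\mathcal G}$ scaled by one half.

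**Theorem 3.** *Let $a=0$, so that $r=\sigma_n/L_G$. For every $T\ge0$,*
$$\left(\tfrac1{10}R^{\mathcal G}(T)\right)\cap\mathbb B(0;r/2)\ \subseteq\ R^{\mathcal P}(T)\ \subseteq\ R^{\mathcal G}(T)\cap\mathbb B(0;r).$$

*Proof.* The second inclusion follows from Theorem 1. For the first, the origin is reached with $u=0$, so let $y\ne0$ belong to the set on the left. Put $\theta=\min\{T,1\}$. In normalized coordinates, Lemma 7 gives
$$\|\Sigma^{-1}y\|\le T/10,\qquad N(y)^2\le\theta/25,\qquad L_G\|y\|\le1/2.$$

*The plan.* Solve $\dot z=-\Sigma\kappa(z)$ with $z(0)=y$, where
$$\kappa(z)=\frac25\left(\frac{\Sigma^{-1}z}{\|\Sigma^{-1}z\|}+\frac z{\|z\|}\right).$$
While $z\ne0$, the norm $\|z\|$ decreases, $\frac{d}{dt}\|\Sigma^{-1}z\|\le-2/5$, and
$$N\dot N=-\frac25\left(\frac{N^2}{\|\Sigma^{-1}z\|}+\|z\|\right).$$
By (9), $\dot N\le-4/5$. Hence $z$ reaches the origin at a time $T_0\le\min\{T/4,1/4\}=\theta/4$. Integrating the last display gives
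$$\int_0^{T_0}\|z\|\,dt\le\tfrac54N(y)^2\le\theta/20.$$
On $[0,2T_0]$, let $\bar x(t)=z(|T_0-t|)$ and $\bar u=\Sigma^{-1}\dot{\bar x}$. The curve $\bar x$ goes from the origin to $y$ and back, with $\|\bar x\|\le\|y\|$ and $\|\bar u\|\le4/5$.

*The rehearsal.* The pilot applies $\bar u$ and records the resulting trajectory $\xi$. By (2) and Grönwall's inequality,
$$\|\xi(t)-\bar x(t)\|\le\int_0^te^{t-s}\|\bar x(s)\|\,ds.$$
For $t\le T_0$, this error is at most $e^{1/4}\theta/20\le0.065\,\theta$. In particular, the miss $m=y-\xi(T_0)$ satisfies $\|m\|\le0.065\,\theta$. Similarly, $\|\xi(2T_0)\|\le(e^{1/2}+e^{1/4})\theta/20\le0.15\,\theta$.

Using Lemma 4, the pilot moves straight to the origin at speed $0.85$, and then to $m$ at speed $0.935$. These moves take at most $0.177\,\theta+0.07\,\theta<\theta/4$. It is thus at $m$ by time $3\theta/4\le T-T_0$, and waits there until time $T-T_0$.

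*The final approach.* The pilot now follows the translated curve $\xi(t)+m$, $0\le t\le T_0$, which ends at $y$. Along this curve, $L_G\|\xi+m\|\le0.5+0.13$. Hence $G(\xi+m)$ is invertible, with inverse of norm at most $1/0.37$. The required input $u=G(\xi+m)^{-1}(\dot\xi-f(\xi+m))$ satisfies
$$G(\xi+m)(u-\bar u)=f(\xi)-f(\xi+m)+\big(G(\xi)-G(\xi+m)\big)\bar u.$$
The right-hand side has norm at most $\|m\|$. Therefore $\|u-\bar u\|\le0.065/0.37<1/5$, and $u$ is admissible. The state equals $y$ at time $T$. ∎

## 7 Examples

We consider three settings. The first locates both cases of Theorem 2 in a published example. The second determines the constant in the logarithmic law asymptotically. The third shows that, with drift, Theorem 2 cannot hold on the whole GRS in general.

### 7.1 A Three-Dimensional System

Shafa and Ornik (2023) study a system with $f(0)=0$, $L_f=L_G=1$, and
$$G(0)=\begin{bmatrix}10&3&0\\2&7&0\\0&0&2.5\end{bmatrix}.$$
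The singular values are approximately $11.43$, $5.60$, and $2.5$. The underapproximations in that work are confined to $\mathbb B_{know}$, which has radius $1.25$. The rank radius is $2.5$, and the longest semi-axis of $\mathcal E$ slightly exceeds $2.67$.

Along that axis, a pilot can reach exactly every state at distance less than $2.5$, which is twice the radius of $\mathbb B_{know}$. The states at distances in $(2.5,\,2.67]$ are reachable for every consistent system, but no pilot reaches any one of them for all systems.

### 7.2 The Cost of Accuracy

Consider a driftless problem and a target $y=Xe_1$ with $r<X<r\sqrt{\sigma_1/\sigma_n}$, so that $y\in\mathcal E$. Let $\beta=LX/\sigma_1$, and note that $\beta<r/X$.

**Proposition 3.** *In this setting, the lower and upper limits of $\tau(y,\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$ both equal*
$$(1+o(1))\,\frac{2X}{\sigma_1\ln(1/\beta)},$$
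*where $o(1)$ tends to zero as $X/r\to\infty$, uniformly in the remaining data.*

*Proof.* For the lower bound, apply Theorem 1 with $d=X/\ln(1/\beta)$. Then $v=\sigma_1$, $\ell=(1-o(1))X$, and $\ln(1/q)=(1+o(1))\ln(1/\beta)$.

For the upper bound, assume $X\ge10r$, so that $\beta<0.1$. Let $\Phi$ be the flow under the constant input $e_1$ over time $X/\sigma_1$. By Grönwall's inequality, $z\mapsto\Phi(z)-z$ has Lipschitz constant at most $\gamma=e^\beta-1$, and
$$\|\Phi(0)-y\|\le e^\beta\beta X/2\le e^\beta r/2.$$
Set $z_0=0$ and $z_{k+1}=z_k+y-\Phi(z_k)$. Then $\|\Phi(z_k)-y\|=\|z_{k+1}-z_k\|\le\gamma^ke^\beta r/2$, and these distances sum to less than $0.62\,r$.

The pilot flies from $z_k$ to $\Phi(z_k)$ and retraces its path, which takes time $2X/\sigma_1$. It then moves to $z_{k+1}$ at speed $0.38\,\sigma_n$, using Lemma 4. These transfers take bounded total time. Hence the upper limit is at most $2X/(\sigma_1\ln(1/\gamma))$, and $\ln(1/\gamma)=(1+o(1))\ln(1/\beta)$. ∎

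For such distant targets, the simple rule of shifting the starting point by the last miss is thus asymptotically optimal among all pilots.

### 7.3 Landing Without Actuation

Let $n=2$, $a=e_1/2$, $\Sigma=I$, $L_f=0.01$, $L_G=1$, and $y=3e_1$. For any consistent system, follow $\dot x=f(x)$ backwards from $y$ for time $6$. Comparison with $y-at$ shows that the resulting state has norm at most
$$0.01\,e^{0.06}\int_0^6(3-t/2)\,dt<0.1.$$
By Lemma 5 with $b=0.1$, that state can be reached at time $1$, after waiting at the origin. Coasting from it leads to $y$. Hence $y\in R^{\mathcal G}(7)$.

Now consider the two consistent systems
$$G(x)=(1-\|x\|)_+\,I,\qquad f_\pm(x)=a\pm0.01\,(x_1-1)_+\,e_2.$$
They coincide where $x_1\le1$. A pilot therefore has the same trajectory for both until it first reaches a state $(1,c)$. If it never does, it stays at distance at least $2$ from $y$.

From $(1,c)$ onwards, inputs have no effect, and the state follows the curve $x_2=c\pm0.01(x_1-1)^2$. For one of the two signs, $|x_2|\ge0.01(x_1-1)^2$, which exceeds $0.03$ whenever $|x_1-3|\le0.1$. Thus $\tau(y,0.03)=\infty$. The state $y$ is guaranteed to be reachable, but no pilot can guarantee even to approach it.

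## 8 Conclusions and Future Work

Under Assumption 1, exact arrival cannot be guaranteed beyond the rank radius by any controller that learns along its trajectory. For driftless systems, Theorem 2 determines the order of the approach time at every guaranteed state off the sphere $\|y\|=r$. With a drift that the actuators can initially overcome, it does so on $\mathcal E$, again off that sphere. When $f(0)=0$, the rank radius does not depend on $L_f$, so the obstruction comes from uncertainty in the actuators alone.

Several questions remain. We have not classified the states on the sphere $\|y\|=r$. For $f(0)=0$ and $L_f>0$, we do not know whether Theorem 2 extends from $\mathcal E$ to all of $R^{\mathcal G}$; the difficulty is that a trial outside $\mathcal E$ might leave no way back. The factor of ten in Theorem 3 has not been optimized. Finally, our pilots use exact local dynamics, and the effect of measurement errors on the approach time is still to be determined.
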